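# Sharp Accuracy–Authority Exponents for Linear Time-Invariant Dynamic Average Consensus with One Broadcast Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a network can track the average of its inputs with a given control authority. The agents run identical linear time-invariant algorithms, with arbitrary memory, and broadcast one scalar per step. The graph is fixed and undirected, has at most $N$ nodes, and has nonzero Laplacian eigenvalues in $[1/\kappa,1]$. The inputs have bounded relative growth. We characterize the achievable pairs of tracking error and peak command, at the worst agent of the worst graph, up to factors polylogarithmic in $N\kappa$. If $\kappa\ge N$ and the agents exchange only their physical states, the least error is
$$\sqrt\kappa\;N^{\frac14-\frac1{2\pi}},$$
whereas the rate-optimal momentum algorithm has error at least $\sqrt{\kappa N}$. If the agents exchange an auxiliary variable and move through a local filter of degree $m$, the exponent of $N$ is divided by $m+1$. Degree $\lceil\ln N\rceil$ gives error $\sqrt\kappa$ with polylogarithmic commands. For static consensus by linear time-invariant relative feedback, with $\kappa$ a fixed power of $N$, we show that a time constant $\kappa^{1/r+o(1)}$, $1\le r\le2$, costs an overshoot of $N^{(1-\sin(\pi r/2))/2+o(1)}$.

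## 1 Introduction

In dynamic average consensus, each agent observes a time-varying signal and must follow the network-wide average of these signals through local interactions. When the state of an agent is a position or a velocity, its actuator limits how fast that state can change. A designer then needs to know what accuracy is possible with the actuators at hand, and which algorithm achieves it. We answer both questions, up to logarithmic factors, for linear time-invariant algorithms that broadcast one variable over undirected graphs.

#### Literature review.

Early algorithms appear in [2, 3, 4], and [5] surveys the subject. Our starting point is the work of Kia, Cortés and Martínez [1], from which we take three ingredients. The first is the problem of tracking with limited control authority. The second is an input model that bounds only the *relative* growth of the signals. The third is the division of an algorithm into an information phase and a motion phase.

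The error of their discrete-time algorithm is of order $\kappa$, up to logarithms. Momentum reduces the time constant of consensus from $\kappa$ to $\sqrt\kappa$ [5, 6], and additional memory does not improve the worst-case asymptotic rate [7]. Such spectral results say little about individual agents, because passing from the Euclidean norm to the maximum norm can cost $\sqrt N$. This factor appears, for instance, in the condition of [8] that prevents negative loads in second-order diffusion. Known limitations of relative feedback concern variance on lattices [9, 10] and disturbance amplification along strings [11, 12]. We know of no earlier result that determines how much of the factor $\sqrt N$ an accelerated algorithm must pay.

Several of our tools are classical. Lemma 4.1 is the sector estimate of Liskevich and Perelmuter [13]. The graphs in Lemma 4.2 imitate hyperbolic space, whose $L^p$ spectrum is a parabolic region [14]. Lemma 4.3 is a local form of Bode's gain–phase relation [15], and uses a conformal map as in Tannenbaum's solution of the gain margin problem [16]. Fractional slopes are realized by interlaced poles and zeros, as in [17].

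#### Statement of contributions.

Our main result is a single inequality that is necessary (Theorem 4.1) and sufficient (Theorem 5.1), up to polylogarithmic factors, for an error and an authority to be achievable together. The lower bound already holds for inputs of constant velocity, and the matching algorithms are explicit. There are three main consequences.

- Suppose that only physical states are exchanged and that $\kappa$ is a fixed power of $N$. Then every polynomial improvement on the error of [1] needs polynomially large commands.
- For $\kappa\ge N$, the least error with a motion filter of degree $m$ is $\sqrt\kappa\,N^{\chi/(m+1)}$, where $\chi=\frac14-\frac1{2\pi}$. One more degree gives the same error with polylogarithmic authority.
- For $\kappa\ge N$, the momentum algorithm with the best asymptotic rate has error at least $\sqrt{\kappa N}$, polynomially more than the optimum.

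We also determine the trade-off between speed and overshoot in static consensus (Theorem 6.1). These lower bounds do not cover nonlinear or time-varying algorithms, such as periodically restarted ones. Nor do they cover designs tailored to one graph, or algorithms that broadcast several variables.

#### Organization.

Section 2 fixes notation and Section 3 states the problems. Section 4 proves the lower bound and Section 5 attains it. Section 6 treats static consensus, Section 7 gives examples, and Section 8 concludes. The appendix constructs the extremal graphs.

## 2 Preliminaries

### 2.1 Notational conventions

We write $\|\cdot\|$ for the maximum norm on $\mathbb C^n$ and for its induced matrix norm. Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$, and let $\mathbb D$ be the open unit disc. Arguments lie in $(-\pi,\pi]$. A sequence $u(k)$ is identified with the series $\sum_{k\ge0}u(k)w^k$, and $\Delta u(k)=u(k+1)-u(k)$. The degree of a rational function is the larger of the degrees of its numerator and denominator.

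Fix $N\ge2$ and $\kappa\ge10$, and put
$$\Lambda=100+\ln(N\kappa),\qquad \epsilon=1/\Lambda .$$
The letter $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change between occurrences. We write $X\lesssim Y$ for $X\le\Lambda^CY$, and $X\approx Y$ for $X\lesssim Y\lesssim X$.

For $\phi\in[0,\pi]$ and $M\in[1,\infty]$, define
$$\eta(\phi)=\frac{1-\sin(\max\{\phi,\pi/2\})}{2},\qquad \alpha(M)=1+\frac4\pi\arcsin\sqrt{\min\{\log_NM,\tfrac12\}}\in[1,2]. \tag{1}$$
Since $\eta(\frac\pi2+2\theta)=\sin^2\theta$ for $0\le\theta\le\pi/4$,
$$N^{\eta(\phi)}\le M\iff\phi\le\tfrac\pi2\,\alpha(M). \tag{2}$$
The function $\eta$ is Lipschitz, so changing $\phi$ by $O(\epsilon)$ changes $N^{\eta(\phi)}$ by a bounded factor.

### 2.2 Graph theory

Let $\mathcal L$ be the set of Laplacians of connected, undirected, positively weighted graphs with $2\le n\le N$ nodes whose nonzero eigenvalues lie in $[1/\kappa,1]$. It contains the two-node Laplacians $\lambda\Pi$ for $\lambda\in[1/\kappa,1]$.

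For $L\in\mathcal L$ the matrix $I-L$ is stochastic, and $\|(I-L)^k-J\|\le\min\{2,\sqrt Ne^{-k/\kappa}\}$. Summing over $k$ bounds the pseudoinverse $L^+$. Thus
$$\|L\|\le2,\qquad\|L^+\|\le\Lambda\kappa. \tag{3}$$
We also use expanders: for every $n\ge2$ there is an unweighted graph on $n$ nodes with degrees at most $C$ and second Laplacian eigenvalue at least $1/C$ [18].

### 2.3 Two inequalities from complex analysis

Let $f$ be holomorphic on $|\zeta|<\rho$, with $f(0)$ real and $|\operatorname{Im}f|\le\phi$. The Schwarz lemma, applied to $\tanh\big(\pi(f-f(0))/(4\phi)\big)$, gives
$$|f'(0)|\le\frac{4\phi}{\pi\rho},\qquad|f(\zeta)-f(0)|\le\frac{2\phi}\pi\ln\frac{\rho+|\zeta|}{\rho-|\zeta|}. \tag{4}$$
Bernstein's growth inequality implies that a polynomial $A$ of degree at most $m$ satisfies
$$|A(Z)|\le(2|Z|+1)^m\max_{[-1,1]}|A|,\qquad Z\in\mathbb C. \tag{5}$$

## 3 Problem statement

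Agent $i$ has an input $u^i$ and a physical state with dynamics $x^i(k+1)=x^i(k)+c^i(k)$. At each step it broadcasts a scalar $z^i$ and receives $(Lz)^i$. We consider the algorithms
$$z=u-G(w)Lz,\qquad x=u+H(w)(z-u). \tag{6}$$
Here $G$ is any real power series with $G(0)=0$. The *motion filter* $H$ is a real rational function such that $HG$ is a power series vanishing at $0$. Both may depend on $N$ and $\kappa$, but not on the graph. The algorithm is *one-phase* if $H=1$, so that only physical states are exchanged. Solving (6) gives
$$x=Fu,\qquad F=(1-H)I+HS,\qquad S=(I+GL)^{-1}.$$

**Remark 3.1 (Generality of (6)).** Suppose that each agent filters its input and the term it receives in an arbitrary way, so that $z=H_1u-GLz$ and $x=H_0u-G_1Lz$, with $G\ne0$ and $G(0)=G_1(0)=0$. Exact tracking of identical inputs, which (7) below requires, forces $H_0=1$. The state is then that of (6) with $H=G_1H_1/G$, which is rational if the filters are. If $z=x$, the algorithm is one-phase. The discrete-time algorithm of [1], started from zero internal states, is one-phase with $G=\delta\beta\,w/(1-w)$, where $\delta$ is its stepsize and $\beta$ its gain. □

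Let $y=x-Ju$ be the tracking error, so that the command is $c=J\Delta u+\Delta y$. The *error gain* $\mathcal E$ and the *authority* $\mathcal B$ of an algorithm are the least constants such that
$$\|y(k)\|\le\mathcal E\gamma,\qquad\|\Delta y(k)\|\le\mathcal B\gamma,\qquad\text{where }\gamma=\sup_k\|\Pi\Delta u(k)\|, \tag{7}$$
for all $k$, all $L\in\mathcal L$ and all inputs with $u(0)=0$. Thus $\mathcal B\gamma$ bounds the command needed beyond the velocity of the average itself. The number $\gamma$ is the relative growth of [1], measured per agent. Since $y(1)=\Pi\Delta u(0)$, we have $\mathcal E,\mathcal B\ge1$.

**Problem 1 (Accuracy under limited control authority).** Determine the pairs $(\mathcal E,\mathcal B)$ that are achievable with $\deg H\le m$. □

The answer is expressed through the function
$$\Psi_m(E,B)=\int_1^E\alpha\big(t^m\min\{t,B\}\big)\,\frac{dt}t,\qquad E,B\ge1. \tag{8}$$

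With constant inputs, the one-phase algorithms are exactly the protocols
$$x(k+1)=x(k)-\sum_{l=0}^kg_l\,Lx(k-l), \tag{9}$$
where $(1-w)G=w\sum_lg_lw^l$. We say that (9) has *time constant* $T\ge1$ and *overshoot* $B\ge1$ if, for all $L\in\mathcal L$ and all $x(0)$,
$$\limsup_{k\to\infty}\|x(k)-Jx(0)\|^{1/k}\le(1+1/T)^{-1},\qquad\sup_k\|x(k)\|\le B\|x(0)\|.$$

**Problem 2 (Speed under limited overshoot).** Determine the achievable pairs $(T,B)$. □

## 4 Limits on accuracy under limited control authority

We first show that the phase of $G$ determines how much a network can amplify its inputs. We then show that accuracy requires a large phase.

### 4.1 Amplification at one frequency

For $g\in\mathbb C$, let $\mathcal R(g)=\sup_{L\in\mathcal L}\|(I+gL)^{-1}\|\in[1,\infty]$.

**Lemma 4.1 (Upper bound on amplification).** *If $|\arg g|\le\pi-\epsilon$, then $\mathcal R(g)\lesssim N^{\eta(|\arg g|)}$.*

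*Proof.* Put $\phi=\max\{|\arg g|,\pi/2\}+\epsilon$ and $p=1/\eta(\phi)\ge2$, so that $1-2/p=\sin\phi$. Let $\Sigma$ be the closed convex sector of half-angle $\pi-\phi$ about the positive axis. Write $b^*=|b|^{p-2}b$ for $b\in\mathbb C$.

If $b(t)$ moves with constant velocity $\dot b=(\xi_1+\mathrm i\xi_2)b/|b|$, then
$$\dot b\;\overline{db^*/dt}=|b|^{p-2}\big[(p-1)\xi_1^2+\xi_2^2+\mathrm i(p-2)\xi_1\xi_2\big].$$
This lies in $\Sigma$, because $(p-2)/(2\sqrt{p-1})=\tan(\pi-\phi)$. By integration, $(b_1-b_2)\overline{(b_1^*-b_2^*)}\in\Sigma$ for all $b_1,b_2$. Hence, if $\|v\|_p=1$ and $a_{ij}$ are the edge weights,
$$\zeta:=\sum_i(Lv)_i\overline{v_i^*}=\sum_{i<j}a_{ij}(v_i-v_j)\overline{(v_i^*-v_j^*)}\in\Sigma .$$
So $g\zeta$ is zero or satisfies $|\arg(g\zeta)|\le\pi-\epsilon$. Hölder's inequality gives $\|(I+gL)v\|_p\ge|1+g\zeta|\ge\sin\epsilon$. Therefore $\|(I+gL)^{-1}\|\le N^{1/p}/\sin\epsilon$. □

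The next result, proved in Appendix A, shows that this exponent is attained.

**Lemma 4.2 (Lower bound on amplification).** *There is an absolute constant $C_0\ge2$ such that $\mathcal R(g)\ge\Lambda^{-C_0}N^{\eta(|\arg g|)}$ whenever*
$$\Lambda^{C_0}\le|g|\le\kappa\Lambda^{-C_0}. \tag{10}$$

### 4.2 From phase to tracking error

Given $T\ge1$ and $t\in[1,T]$, put $w_t=1-t/T$ and $\omega_t(\zeta)=(w_t+\zeta)/(1+w_t\zeta)$. The map $\omega_t$ is an automorphism of $\mathbb D$. It satisfies $1-\omega_t(\zeta)=\frac tT\frac{1-\zeta}{1+w_t\zeta}$ and $|\omega_t(\zeta)|\le\omega_t(|\zeta|)$. Consequently,
$$|1-\omega_t(\zeta)|\le\frac{2\Lambda t}T,\qquad1-|\omega_t(\zeta)|\ge\frac{\epsilon t}{2T}\qquad\text{for }|\zeta|\le1-\epsilon. \tag{11}$$

**Lemma 4.3 (Gain–phase inequality).** *Let $G$ be meromorphic in $\mathbb D$, with $G(0)=0$ and real Taylor coefficients, and let it omit $[-\kappa,-1]$. Put $Q=(1+G)/(1+G/\kappa)$ and assume that $Q(1-1/T)\ge e^{-4}\kappa$. Let $M:[1,T]\to[1,\infty]$ be nondecreasing. Assume that for each $t$ there is $\rho\in[1-2\epsilon,1-\epsilon]$ such that $\mathcal R(G(\omega_t(\zeta)))\le M(t)$ at all points of the circle $|\zeta|=\rho$ where $G\circ\omega_t$ is finite. Then*
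$$\ln\kappa\le\int_1^T\alpha\big(\Lambda^{C_0}M(t)\big)\frac{dt}t+O(\ln\Lambda).$$

*Proof.* Put $D=(C_0+4)\ln\Lambda$ and $\alpha_t=\alpha(\Lambda^{C_0}M(t))$. The claim is immediate if $T\ge\kappa$ or $\ln\kappa\le2D$, so assume neither holds. The function $Q$ is holomorphic and omits $(-\infty,0]$. Thus $f=\log Q$ is holomorphic in $\mathbb D$ and real on $(-1,1)$, with $f(0)=0$ and $|\operatorname{Im}f|<\pi$.

Suppose that $D\le f(w_t)\le\ln\kappa-D$. By (4), $f\circ\omega_t$ differs from $f(w_t)$ by at most $2\ln(2\Lambda)\le3\ln\Lambda$ on $|\zeta|\le1-\epsilon$. On that disc we therefore have $\Lambda^{C_0+1}\le|Q|\le\kappa\Lambda^{-C_0-1}$, and
$$G=Q\,\frac{1-1/Q}{1-Q/\kappa}=Q\,(1+O(\epsilon))$$
satisfies (10). Lemma 4.2 and (2) give $|\arg G|\le\frac\pi2\alpha_t$ on $|\zeta|=\rho$. Hence $|\operatorname{Im}f\circ\omega_t|\le\frac\pi2\alpha_t+O(\epsilon)$ on this circle, and inside it by the maximum principle. Now (4) yields $(1-w_t^2)f'(w_t)\le2\alpha_t+O(\epsilon)$, so
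$$f'(w_t)\le\frac{\alpha_t+O(\epsilon)}{1-w_t}+O(1).$$

Since $f(0)=0$ and $f(1-1/T)\ge\ln\kappa-D$, there is a subinterval of $[0,1-1/T]$ on which $f$ passes from $D$ to $\ln\kappa-D$ and stays between these values. Integrate the last inequality over it. As $dw_t/(1-w_t)=-dt/t$ and $\epsilon\ln T\le1$, we get $\ln\kappa-2D\le\int_1^T\alpha_t\,dt/t+O(1)$. □

We can now prove the necessity half of the main result.

**Theorem 4.1 (Necessary condition).** *Let $0\le m\le\Lambda$. Every algorithm (6) with $\deg H\le m$ and $\mathcal E<\infty$ satisfies*
$$\Psi_m(\Lambda^C\mathcal E,\Lambda^C\mathcal B)\ge\ln\kappa .$$
*Moreover, $\mathcal E\gtrsim\sqrt\kappa$ whatever the degree of $H$. Both claims hold even if (7) is required only for the ramps $u(k)=kd$, $d\in\mathbb R^n$.*

*Proof. Step 1: a frequency-domain bound.* For a ramp, $y=w(F-J)d/(1-w)^2$, $\Delta y=(F-J)d/(1-w)$ and $\gamma\le2\|d\|$. So the coefficients of $(F-J)/(1-w)^2$ and of $(F-J)/(1-w)$ have norms at most $2\mathcal E$ and $2\mathcal B$, respectively. Hence $F$ is holomorphic in $\mathbb D$, and
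$$\|F(w)-J\|\le2\,\frac{|1-w|}{1-|w|}\min\{\mathcal E|1-w|,\mathcal B\}. \tag{12}$$

*Step 2: low frequencies.* For the two-node Laplacian $\lambda\Pi$ we have $F-J=(1-U_\lambda)\Pi$, where $U_\lambda=H\lambda G/(1+\lambda G)$. So $U_\lambda$ is holomorphic in $\mathbb D$ for every $\lambda\in[1/\kappa,1]$. Put $T=8\mathcal E$. By (12),
$$\tfrac34\le U_\lambda\le\tfrac54\qquad\text{on }[1-1/T,1).$$
In particular $H\ne0$, and $G=U_1/(H-U_1)$ is meromorphic and nonconstant.

If $G$ took a value in $[-\kappa,-1]$, then by the open mapping theorem it would do so at infinitely many points. At one of them $H$ would not vanish, and some $U_\lambda$ would have a pole. So $G$ omits $[-\kappa,-1]$.

On $[1-1/T,1)$ we have
$$Q=\kappa\,\frac{U_{1/\kappa}}{U_1}\ge\frac{3\kappa}5,\qquad H=U_1\,\frac{1-1/\kappa}{1-1/Q}\ge\frac12. \tag{13}$$
Lemma 4.3 with $M=\infty$ now gives $\mathcal E\gtrsim\sqrt\kappa$.

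*Step 3: the decay of $H$.* Fix $t\in[1,T]$ and write $H\circ\omega_t=A_1/A_2$, with coprime polynomials of degree at most $m$. The map $\omega_t$ sends $\mathcal I=[1-1/t,1)$ into $[1-1/T,1)$. So $|A_2|\le2|A_1|$ on $\mathcal I$, by (13).

Choose $\rho\in[1-2\epsilon,1-\epsilon]$ at distance at least $\delta_0=\epsilon/(2m+2)$ from the moduli of all zeros of $A_1$. Let $|\zeta|=\rho$. Comparing linear factors gives $\sup_{\mathcal I}|A_1|\le(3/\delta_0)^m|A_1(\zeta)|$. Rescaling (5) gives $|A_2(\zeta)|\le(9t)^m\sup_{\mathcal I}|A_2|$. Since $27/\delta_0\le\Lambda^3$,
$$1/|H(\omega_t(\zeta))|\le2(\Lambda^3t)^m .$$

*Step 4: conclusion.* On the same circle, (11) and (12) give $\|F-I\|\lesssim\min\{t,\mathcal B\}$. Since $S=I+(F-I)/H$, Lemma 4.3 applies with $M(t)=\Lambda^C(\Lambda^3t)^m\min\{t,\mathcal B\}$.

Let $K$ be a sufficiently large absolute power of $\Lambda$. Then $\Lambda^{C_0}M(t)\le(Kt)^m\min\{Kt,K\mathcal B\}$, and $\ln K$ exceeds the remainder in Lemma 4.3. Substituting $t$ for $Kt$ and using $\alpha\ge1$,
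$$\ln\kappa\le\int_K^{KT}\alpha\big(t^m\min\{t,K\mathcal B\}\big)\frac{dt}t+\ln K\le\Psi_m(KT,K\mathcal B).\qquad□$$

**Remark 4.1 (Weight-balanced digraphs).** On the digraphs of [1], the algorithms (6) admit no worst-case acceleration. Let $N\ge\Lambda+1$. Require (7) on all weight-balanced digraphs with at most $N$ nodes, out-degrees at most $1$, and $\hat\lambda_2:=\lambda_2((L+L^\top)/2)\ge1/\kappa$. Then $\mathcal E\gtrsim\kappa$.

To see this, let $P$ be the cyclic shift on $n=\lceil\Lambda\rceil$ nodes. For $\vartheta\in[0,1]$, the Laplacian $\tau(I-\vartheta P-(1-\vartheta)P^\top)$ has the eigenvalue $\tau\big(1-\cos\frac{2\pi}n+\mathrm i(1-2\vartheta)\sin\frac{2\pi}n\big)$, whose real part is $\hat\lambda_2$. So every $g$ satisfying (10) and $|\arg g|\ge\frac\pi2+\frac\pi n$ equals $-1/\lambda$ for an admissible eigenvalue $\lambda$. By the argument of Step 2, $G$ omits these values. The proof of Lemma 4.3 then applies with $\alpha_t=1$. □

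## 5 Algorithms that attain the limits

We now construct a feedback that uses, at each frequency, as much phase lag as Lemma 4.1 allows. Write $s=1-w$. Let $1\le T\le\kappa$, and let $M:[0,\infty)\to[1,\infty)$ be nondecreasing, with
$$\int_1^T\alpha(M(t))\,\frac{dt}t\ge\ln\kappa. \tag{14}$$
For $0\le j<\lfloor\Lambda\ln T\rfloor$, put
$$p_j=e^{j\epsilon}/T,\qquad\nu_j=(1-8\epsilon)\big(\alpha(M(e^{j\epsilon}))-1\big),\qquad q_j=p_je^{\epsilon\nu_j}.$$
The intervals $[p_j,q_j]$ are disjoint and lie in $[1/T,1]$. Define
$$G=\epsilon^4\,\frac{1-s}s\,P(s),\qquad P(s)=\prod_j\frac{s+q_j}{s+p_j}. \tag{15}$$
This is an integrator followed by fewer than $\Lambda^2$ first-order lag filters. With $s_0=\epsilon^9/T$, let
$$\Omega=\{|s|\le s_0\}\cup\{|s|\le3,\ |\arg s|\le\tfrac\pi2+\epsilon\}.$$

**Lemma 5.1 (Frequency response of (15)).** *For every $L\in\mathcal L$, the function $S$ is holomorphic near $\Omega$, equals $J$ at $s=0$, and satisfies $\|S\|\lesssim M(\Lambda T|s|)$ on $\Omega$.*

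*Proof.* We use $\log P(s)=\sum_j\int_{p_j}^{q_j}dt/(s+t)$ in three ranges.

*Case $|s|\le s_0$.* The function $\alpha(M(\cdot))-1$ is monotone with values in $[0,1]$. Comparing its Riemann sum with (14),
$$\ln P(0)=\epsilon\sum_j\nu_j\ge\ln(\kappa/T)-2\epsilon-8\epsilon\ln T\ge\ln(\kappa/T)-9 .$$
Also $|\log P(s)-\log P(0)|\le2T|s|\le1$. Hence $|G|\ge\frac12e^{-10}\Lambda^5\kappa\ge2\Lambda\kappa$. By (3), $S-J=G^{-1}L^+(I+G^{-1}L^+)^{-1}$ is holomorphic, has norm at most $1$, and vanishes at $s=0$.

*Case $|s|\ge\epsilon$.* Here $|s+t|\ge(|s|+t)/2$ for $t>0$, so $|P|\le(1+1/|s|)^2$. Thus $|G|\le\epsilon^4(1+\Lambda)^3\le1/4$, and $\|S\|\le2$ by (3).

*Case $s_0<|s|<\epsilon$.* By symmetry, assume that $\phi=\arg s\ge0$. Substituting $t=|s|e^\xi$, the phase lag of $P$ is
$$\vartheta=-\operatorname{Im}\log P=\sum_j\int_{\ln(p_j/|s|)}^{\ln(q_j/|s|)}k(\xi)\,d\xi,\qquad k(\xi)=\frac{\sin\phi}{2(\cosh\xi+\cos\phi)} .$$
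The kernel satisfies $\int_{\mathbb R}k=\phi$, $|k'|\le2k$ and $0\le k\le2e^{-|\xi|}$.

The $j$th integral covers a fraction $\nu_j$ of a cell of length $\epsilon$, and these cells do not overlap. It is therefore at most $e^{2\epsilon}\nu_j$ times the integral over its cell. Moreover $e^{2\epsilon}(1-8\epsilon)\le1-5\epsilon$, and the terms with $p_j>\Lambda|s|$ contribute at most $2\epsilon$ in total. With $\alpha_s=\alpha(M(\Lambda T|s|))$, we obtain
$$0\le\vartheta\le\min\{(1-5\epsilon)\phi,\ (\alpha_s-1)\phi+2\epsilon\}.$$
Since $|\arg(1-s)|\le2\epsilon$ and $\phi\le\frac\pi2+\epsilon$,
$$|\arg G|\le2\epsilon+\phi+\vartheta\le\min\{\pi-\epsilon,\ \tfrac\pi2\alpha_s+6\epsilon\}.$$
Lemma 4.1 and (2) finish the proof. □

To return to the time domain, note that $|w|-1\ge|s|\sin\epsilon$ on $\partial\Omega$, and that $\oint_{\partial\Omega}|ds|/|s|=O(\Lambda)$. If $X=\sum_kX_kw^k$ is holomorphic near $\Omega$, Cauchy's formula gives
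$$\sum_k\|X_k\|\le\frac1{2\pi}\oint_{\partial\Omega}\frac{\|X\|}{|w|-1}\,|dw|\lesssim\max_{\partial\Omega}\|X\|. \tag{16}$$
It also shows that $X_k$ decays at least as fast as $(1+s_0\sin\epsilon)^{-k}$.

**Theorem 5.1 (Sufficient condition).** *Let $0\le m\le\Lambda$ and $\Psi_m(E,B)\ge\ln\kappa$. Then there is an algorithm (6) with $\deg H=m$ and $\deg G\le\Lambda^2$ for which*
$$\mathcal E\lesssim E,\qquad\mathcal B\lesssim B .$$
*It is one-phase if $m=0$. A nonzero $u(0)$ adds only an exponentially decaying transient.*

*Proof.* Since $\Psi_m(\kappa,B)\ge\ln\kappa$, we may assume that $E\le\kappa$. Take (15) with $T=E$ and $M(t)=\max\{1,t^m\min\{t,B\}\}$, and let
$$H=(1+\Lambda Ts)^{-m}.$$
For $s\in\Omega$ put $t=\max\{1,\Lambda T|s|\}$. Then $|1+\Lambda Ts|\ge(1-\epsilon)t$, so $|H|\le3t^{-m}$. By Lemma 5.1, the function
$$F-J=(1-H)\Pi+H(S-J)$$
is holomorphic near $\Omega$, vanishes at $s=0$, and satisfies $\|F-J\|\lesssim\min\{t,B\}$. On $\partial\Omega$ we have $t/|s|\lesssim T$.

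By (16), the norms of the coefficients of $F-J$ have sum $\lesssim B$, and those of $(F-J)/s$ have sum $\lesssim E$. The bounds follow from
$$\Delta y=(F-J)\,\Pi\Delta u,\qquad y=w\,\frac{F-J}s\,\Pi\Delta u .$$
A nonzero $u(0)$ adds $(F-J)u(0)/s$ to $y$, and the coefficients of this term decay exponentially. □

Theorems 4.1 and 5.1 together solve Problem 1. We now evaluate the answer in the cases of most interest.

**Corollary 5.1 (One-phase algorithms with small authority).** *Every one-phase algorithm satisfies $\kappa\le(\Lambda^C\mathcal E)^{\alpha(\Lambda^C\mathcal B)}$. In particular, if $\kappa$ is a fixed power of $N\to\infty$, then $\mathcal B=N^{o(1)}$ forces $\mathcal E\ge\kappa^{1-o(1)}$. The algorithm of [1] with $\delta\beta=\epsilon^4$ has $\mathcal E\lesssim\kappa$ and $\mathcal B\lesssim1$.*

*Proof.* Use $\Psi_0(E,B)\le\alpha(B)\ln E$ in Theorem 4.1. For $m=0$, $B=1$ and $E=\kappa$, the construction of Theorem 5.1 has $P=1$ and is the algorithm of [1]. □

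**Corollary 5.2 (Least tracking error).** *Let $\chi=\frac14-\frac1{2\pi}$, and consider the algorithms (6) with $\deg H\le m\le\Lambda$.*

*(a) If $\kappa\ge N$, then $\inf\mathcal E\approx\sqrt\kappa\,N^{\chi/(m+1)}$. For one-phase algorithms this holds with $m=0$.*

*(b) If $\kappa\ge N$ and $m\ge1$, every algorithm has $\mathcal E\mathcal B\gtrsim\sqrt\kappa\,N^{\chi/m}$. Some algorithm has $\mathcal E\lesssim\sqrt\kappa\,N^{\chi/m}$ and $\mathcal B\lesssim1$.*

*(c) For all $N$ and $\kappa$, some algorithm with $m=\lceil\ln N\rceil$ has $\mathcal E\lesssim\sqrt\kappa$ and $\mathcal B\lesssim1$.*

*Proof.* Since $\int_0^{1/2}\arcsin\sqrt\xi\,d\xi=\frac14$, we have $\int_1^{\sqrt N}(2-\alpha(t))\,dt/t=2\chi\ln N$. So, for $j\ge1$ and $E\ge\sqrt N$,
$$\int_1^E\alpha(t^j)\,\frac{dt}t=2\ln E-\frac{2\chi}j\ln N. \tag{17}$$
The inequality $\Psi_m(E,B)\ge\ln\kappa$ forces $E\ge\sqrt\kappa$, so (17) applies when $\kappa\ge N$.

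For (a), $\Psi_m(E,B)\le\int_1^E\alpha(t^{m+1})\,dt/t$, with equality when $B=E$. For (b), $\Psi_m(E,B)\le\int_1^{EB}\alpha(t^m)\,dt/t$, with equality when $B=1$. For (c), $t^m\ge\sqrt N$ when $t\ge e$, so $\Psi_m(e\sqrt\kappa,1)\ge\ln\kappa$. In each case apply the two theorems. □

**Remark 5.1 (Comparison with unrestricted algorithms).** If $\kappa\le N^2$, the error in (c) is optimal up to logarithms among all algorithms in which information travels one edge per step. The path with $n=\lfloor\sqrt\kappa\rfloor$ nodes and weights $1/4$ belongs to $\mathcal L$. Give a common input $k$, or a common input $-k$, to the agents at distance at least $\lfloor n/2\rfloor$ from one end, and give input $0$ to the rest. At time $\lfloor n/2\rfloor$ the end agent cannot distinguish the two cases, so it errs by at least $n/6$ in one of them. □

**Remark 5.2 (Saturation).** Let $\bar u$ be the average input. No agent saturates if its limit is at least $\sup_k|\Delta\bar u|+\mathcal B\gamma$.

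If physical states are not fed back, $x^i$ can instead serve as the reference of a rate-limited state, $\Delta\tilde x^i(k)=\operatorname{sat}(x^i(k+1)-\tilde x^i(k))$ with $\tilde x^i(0)=0$. Any limit of at least $\sup_k|\Delta\bar u|$ then preserves the error bound $\mathcal E\gamma$, because $\tilde x^i(k+1)$ lies between $x^i(k+1)$ and $\tilde x^i(k)+\Delta\bar u(k)$. Our lower bounds on authority therefore concern linear operation. They matter most when agents interact by sensing one another's physical states. □

## 6 Static consensus with limited overshoot

The same lemmas solve Problem 2.

**Theorem 6.1 (Speed versus overshoot).** *If the protocol (9) has time constant $T$ and overshoot $B$, then*
$$\kappa\le(\Lambda^CT)^{\alpha(\Lambda^CB)} .$$
*Conversely, if $\kappa\le T^{\alpha(B)}$, some protocol (9) has time constant $\lesssim T$ and overshoot $\lesssim B$.*

*Proof.* We have $x=Sx(0)/(1-w)$, so $\|S\|\le B|1-w|/(1-|w|)$ in $\mathbb D$. The two-node graphs show that, for $\lambda\in[1/\kappa,1]$, the function $1/(1+\lambda G)$ is holomorphic in $|w|<1+1/T$ and vanishes at $w=1$. On this larger disc, $G$ is therefore meromorphic and omits $[-\kappa,-1]$, and $Q(1)=\kappa$.

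Apply (4) to $\log Q$ on discs of radius $1/T$ centred on $[0,1]$. This gives $|(\log Q)'|\le4T$ on $[0,1]$, so $Q(1-1/T)\ge e^{-4}\kappa$. By (11), Lemma 4.3 applies with $M=4\Lambda^2B$, which proves the first claim.

For the converse, assume without loss of generality that $T\le\kappa$, and take (15) with $M=B$. Lemma 5.1 and (16), applied to $S$, bound the overshoot. The function $(S-J)/s$ is holomorphic near $\Omega$, so the time constant is at most $1/(s_0\sin\epsilon)\lesssim T$. □

Let $\kappa$ be a fixed power of $N\to\infty$, and let $1\le r\le2$. By (2), the least overshoot compatible with time constant $\kappa^{1/r+o(1)}$ is
$$N^{\frac{1-\sin(\pi r/2)}2+o(1)} .$$
The exponent is $0$ for ordinary diffusion and $1/2$ for full acceleration.

## 7 Examples

The best worst-case asymptotic rate on $\mathcal L$ belongs to the momentum algorithm [7],
$$G=\frac{(1+\varrho)^2\,w}{(1-w)(1-\varrho^2w)},\qquad\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad H=1. \tag{18}$$
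At the worst agent, this algorithm pays the whole factor $\sqrt N$.

**Proposition 7.1 (Error and authority of momentum).** *If $\kappa\ge\min\{N,\Lambda^{4C_0}\}$, then (18) has $\mathcal E\gtrsim\sqrt{\kappa N}$ and $\mathcal B\gtrsim\sqrt N$.*

*Proof.* The claim is trivial if $N\le\kappa<\Lambda^{4C_0}$, so let $\kappa\ge\Lambda^{4C_0}$. Take $s=\Lambda^{C_0}\kappa^{-1/2}e^{\mathrm i(\pi/2-\epsilon)}$. Then $|s|\le\epsilon^2$ and $1-|w|\ge\epsilon|s|/2$.

Since $1-\varrho^2\le4/\sqrt\kappa$, we have $G=4s^{-2}(1+O(\epsilon))$. This value satisfies (10) and $|\arg G|\ge\pi-O(\epsilon)$. Lemma 4.2 and (12) give $\sqrt N\lesssim1+\min\{\mathcal E|s|,\mathcal B\}$. The term $1$ can be dropped, because $\mathcal E\gtrsim\sqrt\kappa$ and $\mathcal B\ge1$. □

The table lists the exponents of $N$ when $\kappa=N$. Decimal values are rounded evaluations of (8).

| Algorithm | Error | Authority |
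|---|---|---|
| Algorithm of [1] | $1$ | $0$ |
| Momentum (18) | $\ge1$ | $\ge1/2$ |
| Best one-phase with authority $N^{1/4}$ | $0.635$ | $1/4$ |
| Best one-phase | $0.591$ | $1/2$ |
| Best with $m=1$ and polylogarithmic authority | $0.591$ | $0$ |
| Best with $m=1$ | $0.545$ | $1/4$ |
| Best with $m=\lceil\ln N\rceil$ | $1/2$ | $0$ |

In this regime momentum gains no power of $N$ in accuracy over [1], although it needs commands that are $\sqrt N$ times larger, up to logarithms.

## 8 Conclusions

For linear time-invariant algorithms that broadcast one variable over undirected graphs, the inequality $\Psi_m(E,B)\ge\ln\kappa$ describes the achievable errors and authorities up to logarithmic factors. Acceleration requires phase lag, and a network of exponential growth turns that lag into a polynomial amplification at one agent. The optimal feedback spreads the lag over many frequencies, and a motion filter of logarithmic degree removes its cost. The corresponding trade-offs for several broadcast variables and for switching topologies are not addressed here.

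## A Proof of Lemma 4.2

By conjugation, assume that $\arg g\ge0$, and write $\eta=\eta(\arg g)$. Since $\mathcal R\ge1$, we may assume that $N^\eta\ge\Lambda^{C_0}$. Then $\eta\ge\epsilon$ and $N\ge\Lambda^{2C_0}$. Write $\arg g=\frac\pi2+2\theta$, and put
$$\sigma=\tfrac12(1-e^{-2\mathrm i\theta}),\qquad\mu=\sigma(1-\sigma)=\tfrac{\mathrm i}2e^{-2\mathrm i\theta}\sin2\theta .$$
These numbers satisfy
$$\operatorname{Re}\sigma=\eta\le\operatorname{Re}(1-\sigma),\qquad|1-2\sigma|=1,\qquad\epsilon\le|\mu|\le\tfrac12,\qquad g\mu<0. \tag{19}$$

**The graph.** Let $d=\lceil\Lambda\rceil$ and $h=\epsilon^2$. Put
$$R=\Big\lfloor\frac1h\ln\frac{hN}{3d}\Big\rfloor\ge1,\qquad\ell=\lceil1/h\rceil .$$
Let $\mathcal W=\{i2^j:d\le i<2d,\ j\ge0\}$. The successor of $i2^j$ in $\mathcal W$ is $(i+1)2^j$, so consecutive elements have ratio between $1+\frac1{2d}$ and $1+\epsilon$. For $0\le r<R$, let $W_r$ be the largest element of $\mathcal W$ not exceeding $de^{hr}$. For $r\ge R$, let $W_r=W_{R-1}$. Since $e^{2h}<1+\frac1{2d}$, this sequence advances by at most one element of $\mathcal W$ in any two steps.

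The graph has layers $0,\dots,R+\ell-1$, and $W_r$ edges join layer $r$ to layer $r+1$. Layer $0$ is a single node. The layers $r\ge1$ are of two kinds.

- If $W_r=W_{r-1}$, the layer is *ordinary*. It has $W_r$ nodes, each with one backward edge and, except in the last layer, one forward edge.
- If $W_{r-1}=i2^j$ and $W_r=(i+1)2^j$, the layer is a *junction*. It has $2^j$ nodes, each with $i$ backward and $i+1$ forward edges.

Finally, place an expander on the last layer. Let $n_r\le W_r$ be the size of layer $r$, and let $L_0$ be the unweighted Laplacian. There are at most $3de^{hR}/h\le N$ nodes and $O(\Lambda^2)$ junctions. All degrees are $O(\Lambda)$.

**Its spectrum.** The largest eigenvalue of $L_0$ is $O(\Lambda)$. To bound the second smallest, let $v$ be real with zero sum on the last layer. The expander gives $\sum_{\text{last layer}}v_i^2\le Cv^\top L_0v$.

Start at a uniformly random node of layer $r$ and follow uniformly random forward edges. This path uses any given edge, and ends at any given node, with probability at most $1/n_r$. The Cauchy–Schwarz inequality along the path gives
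$$\sum_{\text{layer }r}v_i^2\le C(R+\ell)\,v^\top L_0v .$$
Sum over the layers and use $R+\ell\le\Lambda/h$. The Courant–Fischer theorem then gives $\lambda_2(L_0)\ge h^2/(C\Lambda^2)$.

Put $L=\tau L_0$, where $\tau=-1/(g\mu h^2)>0$. By (19), the nonzero eigenvalues of $L$ lie between $1/(C\Lambda^2|g|)$ and $C\Lambda^6/|g|$. By (10), $L\in\mathcal L$ if $C_0$ is large enough.

**An approximate eigenvector.** Let $\varphi$ take the value $\varphi_r$ on layer $r$. Put $b_r=W_{r-1}(\varphi_r-\varphi_{r-1})$, with $b_0=b_{R+\ell}=0$. Then $L_0\varphi$ equals $(b_r-b_{r+1})/n_r$ on layer $r$.

Set $\varphi_0=1$, and determine $\varphi_1,\dots,\varphi_R$ by requiring $L_0\varphi=h^2\mu\varphi$ on the layers $r<R$. With $\psi_r=b_r/(hde^{hr})$, this reads
$$\psi_{r+1}=e^{-h}\Big(\psi_r-h\mu\,\frac{n_r}{de^{hr}}\,\varphi_r\Big),\qquad\varphi_{r+1}=\varphi_r+h\,\frac{de^{h(r+1)}}{W_r}\,\psi_{r+1}.$$
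So the vector $Y_r=(\varphi_r,\psi_r)^\top$ obeys
$$Y_{r+1}=(I+hA+E_r)Y_r,\qquad A=\begin{pmatrix}0&1\\-\mu&-1\end{pmatrix},$$
where $\|E_r\|=O(h\epsilon)$ at ordinary layers and $\|E_r\|=O(h)$ at the others.

The matrix $A$ has eigenvalues $-\sigma$ and $\sigma-1$, with eigenvectors $(1,-\sigma)^\top$ and $(1,\sigma-1)^\top$. By (19), the eigenvector matrix and its inverse are bounded. In this basis each step multiplies the maximum norm by at most $\exp(-h\eta+O(h^2+\|E_r\|))$. The remainders add up to $O(Rh\epsilon+\Lambda^2h)=O(1)$. Hence $\|Y_R\|=O(e^{-\eta hR})$.

Complete $\varphi$ by setting $b_{R+j}=(1-j/\ell)b_R$ for $0\le j\le\ell$. On the layers $r\ge R$ we have $n_r=W_{R-1}$, and $|b_R|/W_{R-1}=O(h\|Y_R\|)$. On these layers, therefore, $\varphi=O(\|Y_R\|)$ and $L_0\varphi=O(h^2\|Y_R\|)$. It follows that
$$\|(I+gL)\varphi\|=\frac{\|(L_0-h^2\mu I)\varphi\|}{h^2|\mu|}=O(\Lambda e^{-\eta hR})\lesssim(hN)^{-\eta}.$$
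Since $\|\varphi\|\ge1$ and $h=\epsilon^2$, we get $\mathcal R(g)\gtrsim N^\eta$. The implied power of $\Lambda$ does not depend on $C_0$, so a large $C_0$ completes the proof. □

**Remark A.1 (Unweighted graphs).** The amplification does not rely on very small weights. Fix the common edge weight at $\tau=1/(C\Lambda)$, which keeps the largest eigenvalue below $1$, and take $h=(\tau|g\mu|)^{-1/2}$. For large $C_0$ we have $|g|^{-1/2}\le h\le\epsilon^2$. The same proof then gives amplification $\gtrsim(N/\sqrt{|g|})^{\eta}$, the bound being trivial if $hN<9d$. □
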